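# Minimax estimation of the mean density of random closed sets with grains of positive reach from one ball test per realization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The "Minkowski content"-based estimator of the mean density of an $n$-dimensional random closed set in $\mathbb R^d$ uses one bit from each of $N$ independent realizations: whether it hits a ball. Camerlenghi and Villa found its optimal bandwidth, which for $0<n<d$ generically gives a mean square error of order $N^{-2/(k+2)}$, where $k=d-n$. We determine the best order that any method can achieve at a point from one ball test per realization.

We assume that the grains have reach bounded below, that the mean number of grains hitting a ball of radius $r$ is $O(r^k)$, and that the mean density is $\beta$-Hölder. For one-grain sets and for Boolean models the minimax order is $N^{-2\beta/(2\beta+k)}$ if $n\le1$, the same as when the realizations are completely observed. If $n\ge2$ it is exactly $((\log N)^k/N)^{2\beta/(2\beta+k)}$. For dependent grains, with $O(r^{k+\sigma})$ pairs hitting a ball on average, the term $N^{-2\sigma/(2\sigma+k)}$ has to be added. The upper bounds are attained by explicit signed versions of the "Minkowski content"-based estimator. The lower bounds hold even if one measures, within the observation window, the distance from a sequentially chosen point to each realization.

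**Keywords:** mean density, random closed set, Minkowski content, minimax rate, positive reach, spherical contact distance

**AMS Classification 2020:** Primary 62G07; Secondary 60D05, 62C20, 28A75

## 1 Introduction

Fibre processes and surface processes are random closed sets $\Theta_n\subset\mathbb R^d$ of integer dimension $n<d$. When such a set is not stationary, its basic first order characteristic is the mean density $\lambda_{\Theta_n}$, that is, the density of the measure $\mathbb E[\mathcal H^n(\Theta_n\cap\cdot)]$. We write $k:=d-n$ throughout.

Two kinds of estimators have been studied for an i.i.d. sample $\Theta_n^1,\dots,\Theta_n^N$. The kernel estimator of Camerlenghi, Capasso and Villa [2] requires an integral with respect to $\mathcal H^n$ over each realization. The "Minkowski content"-based estimator of Villa [15, 16], which originates in [1], is

$$\widehat\lambda^{\mu,N}_{\Theta_n}(x):=\frac1N\sum_{i=1}^N\frac{\mathbf 1\{\Theta_n^i\cap B_r(x)\neq\emptyset\}}{b_kr^k}.\tag{1}$$

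It requires only one hit-or-miss test on each realization. Camerlenghi and Villa [4] expanded its bias and derived its optimal bandwidth. Asymptotic normality and deviation principles were later proved in [3]. The experiments in [4] show that (1) is much easier to compute than the kernel estimator, but converges more slowly.

This raises a question which no choice of bandwidth in (1) can answer: is the loss of accuracy due to the estimator, or to the data? To our knowledge, no minimax lower bound has been available for this problem.

We answer the question for unions of grains with reach bounded below and with $O(r^k)$ grains hitting a ball of radius $r$ on average. The only function assumed to be smooth, of Hölder order $\beta>0$, is $\lambda_{\Theta_n}$ itself. In particular, the orientations, curvatures and edges of the grains may be distributed irregularly in space. Theorems 1 and 5 give the pointwise minimax mean square error up to constants, for all $d$, $n$ and $\beta$.

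- For one-grain sets and Boolean models with $n\le1$, one ball test per realization gives the order $N^{-2\beta/(2\beta+k)}$. Complete observation gives the same order.
- For the same classes with $n\ge2$, the effective sample size drops from $N$ to exactly $N/(\log N)^k$.
- If the grains are dependent, and we know only that the mean number of pairs hitting a ball is $O(r^{k+\sigma})$, there is an additional term $N^{-2\sigma/(2\sigma+k)}$. The assumptions of [4] give $\sigma=k$, and then this term is $N^{-2/3}$ in every dimension.

The estimators attaining these rates are obtained from (1) by randomizing the centre and the radius and attaching a signed weight to each test. For the germ-grain classes we also select the bandwidth from the data, at the price of a factor $(\log N)^3$. The dependence of the bandwidth on unknown quantities was raised as a problem in [4, Section 5].

Several ingredients are known. Steiner's formula has been used at several radii to isolate curvature measures, for example in [5]. With a fixed number of radii this leaves an error which is a power of the ratio between the radii and the spatial bandwidth, and this error has to be removed to obtain sharp rates. We use kernels of infinite order [12], de la Vallée Poussin weights, and Chebyshev approximation of logarithmic degree, which is familiar from the extrapolation of analytic functions [6]. The bandwidth selection follows Lepski [10], and the lower bounds use Le Cam's two-point method [14]. For $n=0$, the estimation of an intensity from point-to-event distances is a classical subject; see [11]. The main new steps are geometric: an exact cancellation for fibres (Lemma 2), and the representation of a prescribed hitting function by a signed measure on rectangles (Lemma 8).

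Section 2 fixes the notation, the experiments and the assumptions. Section 3 contains the main theorem and the estimator. Section 4 treats Boolean models and other particular cases, and Section 5 contains some concluding remarks. All proofs are in Section 6. The facts on sets with positive reach that we need are in the Appendix.

## 2 Basics and notation

We denote by $B_r(y)$ the closed ball, by $b_j$ the volume of the unit ball of $\mathbb R^j$, and by $A_{\oplus r}$ the set of points at distance at most $r$ from $A$. We put $\langle z\rangle:=(1+|z|^2)^{1/2}$ and $\widehat\phi(\xi):=\int\phi(y)e^{-\mathrm i\xi\cdot y}\,\mathrm dy$. For a kernel $K$ we put $K_h:=h^{-d}K(\cdot/h)$. If $l$ is the largest integer smaller than $\beta$, then $\|f\|_{C^\beta}$ is the maximum of the sup norms of the partial derivatives of order at most $l$ and of the $(\beta-l)$-Hölder constants of those of order $l$.

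Let $0\le n<d$. A germ-grain model is a set

$$\Theta_n=\bigcup_jZ_j,\qquad Z_j=x_j+Z(s_j),\tag{2}$$

where the grains $Z_j$ form a locally finite point process of nonempty compact sets. It is a *Boolean model* if this process is Poisson. We set

$$Y(y,r):=\#\{j:Z_j\cap B_r(y)\ne\emptyset\},\qquad M(y,r):=\mathbb E[Y(y,r)],\qquad p(y,r):=\mathbb P(Y(y,r)\ge1).$$

For $0<n<d$, under regularity assumptions on the grains and on their factorial moment densities, it is shown in [4, Eq. (6), Theorems 3 and 4] that (1) satisfies

$$Bias=\mathcal A(x)\,r+o(r),\qquad Var=\frac{\lambda_{\Theta_n}(x)+o(1)}{Nb_kr^k},\tag{3}$$

with an explicit $\mathcal A(x)$. If $\mathcal A(x)\lambda_{\Theta_n}(x)\ne0$, the optimal bandwidth therefore gives a mean square error of order $N^{-2/(k+2)}$.

We take the observation window to be $W:=B_1(0)$ and estimate $\lambda_{\Theta_n}(0)$. We compare three experiments.

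- **Ball tests.** Balls $B_{r_i}(y_i)\subset W$ are chosen, possibly at random, independently of the sample. One observes $\mathbf 1\{\Theta_n^i\cap B_{r_i}(y_i)\ne\emptyset\}$ for $i=1,\dots,N$.
- **Distances.** Points $y_i\in W$ are chosen one after another, using the previous observations and independent randomization. One observes $\operatorname{dist}(y_i,\Theta_n^i)$ if it is at most $1-|y_i|$, and otherwise only that it is larger. This amounts to testing $\Theta_n^i$ with all balls in $W$ centred at $y_i$.
- **Complete observation.** One observes $\Theta_n^i\cap W$ for $i=1,\dots,N$.

For a class $\mathcal C$ of models, the minimax risk is $\inf\sup_{\mathcal C}\mathbb E[(\widehat\lambda-\lambda_{\Theta_n}(0))^2]$, where the infimum is over all designs and all estimators. The three risks satisfy

$$\mathcal R_N^{\rm hit}(\mathcal C)\ge\mathcal R_N^{\rm dist}(\mathcal C)\ge\mathcal R_N^{\rm full}(\mathcal C).$$

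Fix $\beta,L>0$, $R\in(0,1]$ and $\sigma\in(0,\infty]$. Our assumptions are the following.

**(R)** Every grain has Hausdorff dimension at most $n$ and reach at least $R$.

**(B)** $M(y,r)\le Lr^k$ whenever $B_r(y)\subset W$.

**(H)** On $W$, the measure $\mathbb E[\mathcal H^n(\Theta_n\cap\cdot)]$ has a density $\lambda_{\Theta_n}$ with $\|\lambda_{\Theta_n}\|_{C^\beta(W)}\le L$.

**(O$_\sigma$)** If $\sigma<\infty$, then $\mathbb E[Y(y,r)(Y(y,r)-1)]\le Lr^{k+\sigma}$ whenever $B_r(y)\subset W$. If $\sigma=\infty$, there is at most one grain.

We denote by $\mathcal G_\sigma$ the class of models satisfying all four assumptions, and by $\mathcal B$ the class of Boolean models satisfying (R), (B) and (H). Note that:

- a grain need not be connected, so $\mathcal G_\infty$ consists of all random compact sets, possibly empty, which satisfy (R), (B) and (H) as a single grain;
- $\mathcal G_\infty\subset\mathcal G_\sigma$ for every $\sigma$;
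- in $\mathcal B$ we have $\mathbb E[Y(Y-1)]=M^2\le L^2r^{2k}$.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,n,\beta,\sigma,L,R$, while $C_q$ may also depend on $q$. All statements are for $N$ larger than a constant of the same kind.

## 3 Optimal rates: the general case

Put $\ell_N:=1$ if $n\le1$, and $\ell_N:=\log N$ if $n\ge2$. Here and below, terms containing $\sigma$ are omitted when $\sigma=\infty$.

**Theorem 1.** *For all $0\le n<d$, $\beta>0$ and $0<\sigma\le\infty$,*

$$\mathcal R_N^{\rm hit}(\mathcal G_\sigma)\asymp\mathcal R_N^{\rm dist}(\mathcal G_\sigma)\asymp\mathcal E_N:=\Big(\frac{\ell_N^{\,k}}N\Big)^{\frac{2\beta}{2\beta+k}}+N^{-\frac{2\sigma}{2\sigma+k}},\tag{4}$$

*whereas $\mathcal R_N^{\rm full}(\mathcal G_\sigma)\asymp N^{-2\beta/(2\beta+k)}$.*

The last assertion is a routine extension of classical kernel theory and serves as a benchmark. The proofs of all statements in this section are in Section 6.

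We now construct the estimator. Let $\chi\in C_c^\infty((-\pi,\pi))$ be even, equal to $1$ on $[-\pi/2,\pi/2]$, and nonincreasing on $[0,\pi]$. For $t\in\mathbb T:=\{\frac12,\frac32,\dots\}$ put $v_t:=\frac1\pi\int_0^\pi\chi(\tau)\cos(t\tau)\,\mathrm d\tau$. These numbers decrease faster than any power of $t$. The Fourier series of $\chi(\tau)e^{-\mathrm i\tau/2}$ gives

$$\sum_{t\in\mathbb T}2v_t\cos(t\tau)=1\qquad\text{for }|\tau|\le\pi/2.\tag{5}$$

Let $K$ be a kernel on $\mathbb R^d$ such that $\widehat K$ is real, even, smooth, equal to $1$ near $0$, and supported in $B_{1/2}(0)$. Thus $\int K=1$ and all other moments of $K$ vanish. Let $W':=B_{1/2}(0)$, and let the bandwidth $\rho$ satisfy

$$N^{-1}\le\rho\le(\log N)^{-3}.\tag{6}$$

We define a spatial bandwidth $h$ and a countable family of weights $\phi_\nu$ and radii $r_\nu$, distinguishing two cases.

### 3.1 Case $n\ge2$

Let $m:=\lceil(2d+1)\log N\rceil$ and $h:=256\,m\rho$. For $\nu=t\in\mathbb T$ put

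$$\phi_\nu:=2v_tK_h\mathbf 1_{W'},\qquad r_\nu:=16m^2\rho\,\sin^2\frac{\pi t}{4m}.\tag{7}$$

The radii are Chebyshev nodes of the interval $[0,16m^2\rho]$.

### 3.2 Case $n\le1$

Define the smooth even function

$$U(\xi):=\sum_{t\in\mathbb T}tv_t\int_{B_1(0)}\cos(t\,\xi\cdot w)\,\mathrm dw.$$

We have $tv_t=-\frac1\pi\int_0^\pi\chi'(\tau)\sin(t\tau)\,\mathrm d\tau$, and $\sum_{t<J}\sin(t\tau)=(1-\cos J\tau)/(2\sin(\tau/2))$ for integer $J$. By the Riemann–Lebesgue lemma,

$$U(0)=-\frac{b_d}{2\pi}\int_0^\pi\frac{\chi'(\tau)}{\sin(\tau/2)}\,\mathrm d\tau>0.$$

We may therefore choose the support of $\widehat K$ so small that $2U(2\xi)\ne U(\xi)$ on it. The equations

$$\widehat K^{(1)}+\widehat K^{(2)}=\widehat K,\qquad U(\xi)\widehat K^{(1)}(\xi)+2U(2\xi)\widehat K^{(2)}(\xi)=0\tag{8}$$

then determine real Schwartz functions $K^{(1)},K^{(2)}$ whose Fourier transforms vanish outside that support. Let $h:=\rho$. For $\nu=(j,t)\in\{1,2\}\times\mathbb T$ with $jt\rho\le\sqrt\rho$, put

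$$\phi_\nu:=2v_tK_h^{(j)}\mathbf 1_{W'},\qquad r_\nu:=jt\rho.\tag{9}$$

### 3.3 The estimator and its bandwidth

In both cases the weights give an approximate Crofton formula, with balls in place of flats.

**Lemma 2.** *Assume (6), and let $q\ge0$. Then*

$$\rho/2\le r_\nu\le R/2,\qquad\sum_\nu\|\phi_\nu\|_1\,(r_\nu/\rho)^q\le C_q.\tag{10}$$

*Moreover, for every compact set $Z$ with dimension at most $n$ and reach at least $R$,*

$$\Big|\sum_\nu\frac1{b_kr_\nu^k}\int_{Z_{\oplus r_\nu}}\phi_\nu(y)\,\mathrm dy-\int_{Z\cap W'}K_h\,\mathrm d\mathcal H^n\Big|\le C_q\big(\rho^q+N^{-1/2}\big).\tag{11}$$

Let $S:=\sum_\nu\|\phi_\nu\|_1$. Draw independent pairs $(\nu_i,y_i)$ with joint density $|\phi_\nu(y)|/S$, independently of the sample, and define

$$\widehat\lambda_\rho:=\frac SN\sum_{i=1}^N\operatorname{sgn}\phi_{\nu_i}(y_i)\,\frac{\mathbf 1\{\Theta_n^i\cap B_{r_{\nu_i}}(y_i)\ne\emptyset\}}{b_k\,r_{\nu_i}^k}.\tag{12}$$

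**Theorem 3.** *Assume (6). For every model in $\mathcal G_\sigma$,*

$$|Bias(\widehat\lambda_\rho)|\le C\big((\ell_N\rho)^\beta+\rho^\sigma+N^{-1/2}\big),\qquad Var(\widehat\lambda_\rho)\le\frac C{N\rho^k}.\tag{13}$$

The variance has the same order as in (3). The first order bias caused by the geometry of the individual grains has disappeared. The bandwidth

$$\rho_N:=\min\Big\{(N\ell_N^{2\beta})^{-\frac1{2\beta+k}},\ N^{-\frac1{2\sigma+k}}\Big\}\tag{14}$$

satisfies (6), and it gives a mean square error of at most $C/(N\rho_N^k)\asymp\mathcal E_N$. This is the upper bound in (4).

**Corollary 4.** *There is an estimator based on one ball test per realization, not depending on $\beta,\sigma,L,R$, whose mean square error is at most $C(\log N)^3\mathcal E_N$ on every class $\mathcal G_\sigma$.*

## 4 Optimal rates: particular cases

### 4.1 Inhomogeneous Boolean models

In a Boolean model $M=-\log(1-p)$, and this identity removes the effect of overlaps. Split the sample into blocks of $J:=\lceil\beta/k\rceil$ realizations, and use one pair $(\nu,y)$ for each block. Let $I_1,\dots,I_J$ be the outcomes of the tests in a block. In (12), replace the indicator by $\sum_{l=1}^JI_1\cdots I_l/l$ and average over the blocks.

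**Theorem 5.** *For all $0\le n<d$ and $\beta>0$,*

$$\mathcal R_N^{\rm hit}(\mathcal B)\asymp\mathcal R_N^{\rm dist}(\mathcal B)\asymp\Big(\frac{\ell_N^{\,k}}N\Big)^{\frac{2\beta}{2\beta+k}},\qquad\mathcal R_N^{\rm full}(\mathcal B)\asymp N^{-\frac{2\beta}{2\beta+k}}.$$

*The block estimator with $\rho=(N\ell_N^{2\beta})^{-1/(2\beta+k)}$ attains the first rate.*

The proof is in Section 6.

**Example 1.** The planar Boolean model of segments in [4, Example 1] satisfies (R) and (B), and its mean density is a polynomial. Given $\varepsilon>0$, Theorem 5 with $\beta$ large yields a mean square error $O(N^{-1+\varepsilon})$. The optimally tuned estimator (1) gives $N^{-2/3}$ with the same number of tests.

### 4.2 Locally bounded second moment density

Consider a model satisfying the assumptions (R), (M2) and $(\overline{A3})$ of [4]. The volume estimate [4, Eq. (27)] gives $M=O(r^k)$ and $\mathbb E[Y(Y-1)]=O(r^{2k})$ uniformly on $W$. By [4, Eq. (2)], the mean density is Lipschitz on $W$. Hence the model belongs to $\mathcal G_k$ for suitable $L$ and $R$, with $\beta=1$, or with a larger $\beta$ if its mean density is smoother.

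For $\sigma=k$ the second term in (4) is $N^{-2/3}$. Suppose that $\beta>1$. If $k\ge2$, then (12) improves on the order $N^{-2/(k+2)}$ by a power of $N$. If $k=1$, no method based on one ball test or one distance per realization improves on $N^{-2/3}$ uniformly over $\mathcal G_1$. This lower bound refers to the whole class $\mathcal G_1$, in which the moment densities need not be continuous.

### 4.3 Closed manifolds

Suppose that the grains are compact $n$-dimensional $C^2$ manifolds without boundary. Then the weights (9) can be used for every $n$, and (13) holds with $\ell_N=1$; see Remark 6. The logarithm in (4) is thus caused by the edges of the grains. Our proof of the lower bound shows that it is already unavoidable for a single flat box.

## 5 Concluding remarks

The difference between fibres and surfaces can be understood as follows. After spatial smoothing at scale $h$, the quantity $r^{-k}M(y,r)$ is a band-limited function of $r$. We need its value at $r=0$, from data at $r>0$. For fibres this function is even up to one explicit term, so $0$ behaves like an interior point. For surfaces with edges there is no such symmetry, and radii as small as $h/\log N$ become necessary.

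The centres have to move if $n\ge1$. Let $X$ have constant sub-probability density $c$ on the unit ball of $\mathbb R^k$, and consider $\{X\}\times[-1,1]^n$. Compare it with a single point having sub-probability density $c'|z|^{-n}$ on $W$. In both cases the set is empty with the remaining probability. For small $c$ and suitable $c'$, both models belong to $\mathcal G_\infty$ and have the same $p(0,r)$ for all $r$. Their mean densities are $c$ and $0$. Hence no estimator using only balls centred at $0$ is consistent on $\mathcal G_\infty$.

Our results concern orders of magnitude, and we have not optimized the constants in (7). The lower bounds for ball tests and distances do not cover several centres per realization, or test sets other than balls. We do not claim that the factor $(\log N)^3$ in Corollary 4 is optimal.

## 6 Proofs of the main results

### Proof of Lemma 2

Every $t\in\mathbb T$ is at distance at least $1/2$ from $4m\mathbb Z$. Hence the radii in (7) satisfy $\rho\le r_t\le\pi^2t^2\rho$. By (6), all radii in (7) and (9) are at most $C/\log N$. Now (10) follows from the rapid decrease of $v_t$.

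For a Schwartz function $\phi$ and any $r\in\mathbb R$, define

$$G_\phi(r):=\sum_{i=0}^n\frac{(d-i)b_{d-i}}{b_k}\,r^{n-i}\int_0^1\!\!\int_{N(Z)}a^{d-1-i}\phi(z+rau)\,\mu_i(Z;\mathrm d(z,u))\,\mathrm da.\tag{15}$$

By (25) in the Appendix,

$$G_\phi(r)=\frac1{b_kr^k}\int_{Z_{\oplus r}}\phi\quad(0<r<R),\qquad G_\phi(0)=\int_Z\phi\,\mathrm d\mathcal H^n.$$

By (26), $\int\langle z\rangle^{-d-1}\,\mathrm d|\mu_i|\le C$ uniformly in $Z$.

We have $\rho\le h\le C\rho^{2/3}$, and the kernels decrease rapidly. Therefore removing the restrictions to $W'$ changes each term of (11) by at most $C_q\rho^q$. It remains to compare $\sum_\nu G_{\phi_\nu}(r_\nu)$, with the factors $\mathbf 1_{W'}$ removed, with $G_{K_h}(0)$.

*Case $n\ge2$.* For $|u|\le1$, the derivatives of order at most $d+1$ of $(\xi\cdot u)^l\widehat K(\xi)$ are bounded by $C(1+l)^{d+1}2^{-l}$. Hence, with $C$ independent of $l\ge0$,

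$$|\partial_u^lK_h(y)|\le Ch^{-d-l}\langle y\rangle^{-d-1}.\tag{16}$$

Put $T:=16m^2\rho=mh/16$ and $l:=m-n+1\ge m/2$. In (15), replace $K_h(z+rau)$ by its Taylor polynomial of degree $l-1$ in $r$. This gives a polynomial $P$ of degree at most $m$, with $P(0)=G_{K_h}(0)$ and

$$\sup_{[0,T]}|G_{K_h}-P|\le Ch^{-d}\frac{(T/h)^l}{l!}\le Ch^{-d}\Big(\frac e8\Big)^l\le CN^de^{-m/2}\le CN^{-1/2}.$$

The function $t\mapsto P(T\sin^2(\pi t/4m))$ is a linear combination of the functions $\cos(\pi jt/2m)$, $0\le j\le m$. So (5) gives $\sum_t2v_tP(r_t)=P(0)$. Since $\sum_t|v_t|<\infty$, (11) follows.

*Case $n\le1$.* Let $\phi=K_\rho^{(j)}$, $j\in\{1,2\}$. From (15), $|G_\phi(r)|\le C\rho^{-d}(1+|r|)^{2d}$. Thus adding the terms with $jt\rho>\sqrt\rho$ changes the sum by at most $C_q\rho^q$. We prove that the complete sum equals $G_{K_\rho}(0)$ exactly.

By Fourier inversion, $G_\phi$ is an absolutely convergent superposition of functions $r^le^{\mathrm i\tau r}$ with $0\le l\le n$ and $|\tau|\le1/(2\rho)$. In particular, it is analytic. Since $|j\rho\tau|\le1$, identity (5) and its derivatives give

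$$\sum_{t\in\mathbb T}v_t\big(G_\phi(jt\rho)+G_\phi(-jt\rho)\big)=G_\phi(0).\tag{17}$$

If $n=0$, then $G_\phi(r)=b_d^{-1}\sum_{z\in Z}\int_{B_1(0)}\phi(z+rw)\,\mathrm dw$ is even. Summing (17) over $j$ completes the proof.

If $n=1$, then $Z$ is a finite disjoint union of points and $C^{1,1}$ curves (see the Appendix). Let $T_z$ and $\kappa(z)$ be the tangent line and the curvature vector. For $0<r<R$, the set $Z_{\oplus r}$ decomposes into normal discs, half-balls at the endpoints and balls at the isolated points. Hence

$$b_kG_\phi(r)=\int_Z\int_{B_1(0)\cap T_z^\perp}\phi(z+rw)\big(1-r\,\kappa(z)\cdot w\big)\,\mathcal H^{d-1}(\mathrm dw)\,\mathcal H^1(\mathrm dz)+r\sum_z\int_{E_z}\phi(z+rw)\,\mathrm dw.$$

The sum runs over the endpoints, where $E_z$ is a half of $B_1(0)$, and over the isolated points, where $E_z=B_1(0)$. By analyticity, the formula holds for all real $r$. The substitution $w\mapsto-w$ shows that the first term is even, and that

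$$G_\phi(r)-G_\phi(-r)=r\sum_ze_z\int_{B_1(0)}\phi(z+rw)\,\mathrm dw.\tag{18}$$

Here $e_z=1/b_k$ at endpoints and $e_z=2/b_k$ at isolated points. Note that (18) does not involve the directions of the curves. From (17) and (18),

$$\sum_{t\in\mathbb T}2v_tG_\phi(jt\rho)=G_\phi(0)+\frac\rho{(2\pi)^d}\sum_ze_z\int jU(j\rho\xi)\,\widehat K^{(j)}(\rho\xi)\,e^{\mathrm i\xi\cdot z}\,\mathrm d\xi.$$

Sum over $j=1,2$. By (8), the integrals cancel and the first terms add up to $G_{K_\rho}(0)$. $\square$

**Remark 6.** Let $Z$ be a compact $n$-dimensional $C^2$ manifold without boundary. Then $b_kG_\phi(r)$ is the integral of $\phi(z+rw)\det(I-rA_w)$ over $z\in Z$ and over the normal vectors $w$ with $|w|\le1$, where $A_w$ is the shape operator. Since $A_{-w}=-A_w$, the function $G_\phi$ is even. So (17) proves (11) for the weights (9), whatever $n$ is.

### Proof of Theorem 3

We first check that

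$$\mathbb E\sum_j\mathcal H^n(Z_j\cap A)=\int_A\lambda_{\Theta_n}\qquad\text{for Borel }A\subset W'.\tag{19}$$

Let $A_{ij}:=Z_i\cap Z_j\cap W'$. Formula (24) applied to $Z_i$ gives $b_k\mathcal H^n(A_{ij})\le\liminf_{r\downarrow0}r^{-k}\mathcal H^d((A_{ij})_{\oplus r})$. For $r\le1/4$,

$$\mathbb E\sum_{i\ne j}\mathcal H^d((A_{ij})_{\oplus r})\le\int_{B_{3/4}(0)}\mathbb E[Y(y,r)(Y(y,r)-1)]\,\mathrm dy=o(r^k).$$

By Fatou's lemma, almost surely $\mathcal H^n(A_{ij})=0$ for all $i\ne j$. This proves (19). The argument applies equally to any Boolean model satisfying (R) and (B).

Now

$$\mathbb E\widehat\lambda_\rho=\sum_\nu\frac1{b_kr_\nu^k}\int\phi_\nu(y)\,p(y,r_\nu)\,\mathrm dy.$$

We have $0\le M-p\le\mathbb E[Y(Y-1)]$. By (O$_\sigma$) and (10), replacing $p$ by $M$ changes this expression by at most $C\rho^\sigma$.

Next, sum (11), with $q=\beta$, over the grains hitting $W$; the other grains contribute to neither term. By (B), their mean number is at most $L$. Together with (19), this gives

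$$\Big|\mathbb E\widehat\lambda_\rho-\int_{W'}K_h\lambda_{\Theta_n}\Big|\le C\big(\rho^\beta+\rho^\sigma+N^{-1/2}\big).$$

By Taylor's formula, (H), and the vanishing moments and rapid decrease of $K$, the integral equals $\lambda_{\Theta_n}(0)+O(h^\beta)$. Since $h\asymp\ell_N\rho$, the bias bound follows. Finally, by (B) and (10),

$$N\,Var(\widehat\lambda_\rho)\le S\sum_\nu\int|\phi_\nu(y)|\frac{p(y,r_\nu)}{(b_kr_\nu^k)^2}\,\mathrm dy\le C\rho^{-k}.\qquad\square$$

### Proof of Corollary 4

Put $\tau_\rho:=((\log N)^3/(N\rho^k))^{1/2}$. Let $\mathcal D$ be the set of numbers $\rho=2^{-j}$ which satisfy (6) and $\tau_\rho\le1$. For each $\rho\in\mathcal D$, compute $\widehat\lambda_\rho$ with the weights defined above, averaging over a separate subsample of size $\lfloor N/\log_2N\rfloor$. Let $\widehat\rho$ be the largest $\rho\in\mathcal D$ such that

$$|\widehat\lambda_\rho-\widehat\lambda_{\rho'}|\le4\tau_{\rho'}\qquad\text{for all }\rho'\in\mathcal D,\ \rho'\le\rho.$$

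The summands of $\widehat\lambda_\rho$ and their variances are bounded by $C\rho^{-k}$. By Bernstein's inequality, outside an event of probability at most $Ce^{-c(\log N)^2}$ we have $|\widehat\lambda_\rho-\mathbb E\widehat\lambda_\rho|\le\tau_\rho$ for all $\rho\in\mathcal D$. For $\rho\le\rho_N$, (13) bounds the bias by $C(N\rho^k)^{-1/2}\le\tau_\rho$.

Let $\rho_*$ be the element of $\mathcal D\cap(\rho_N/2,\rho_N]$. Outside the exceptional event we get $\widehat\rho\ge\rho_*$, and so $|\widehat\lambda_{\widehat\rho}-\lambda_{\Theta_n}(0)|\le6\tau_{\rho_*}$. On that event the error is at most $CN$. The assertion follows because $\tau_{\rho_*}^2\asymp(\log N)^3\mathcal E_N$. $\square$

### Proof of the remaining upper bounds in Theorems 1 and 5

In a Boolean model, the block statistic has conditional mean $\sum_{l\le J}p^l/l$, and

$$0\le M-\sum_{l\le J}\frac{p^l}l\le\frac{p^{J+1}}{1-p}\le e^L(Lr^k)^{J+1}.$$

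The statistic is at most $JI_1$. So the proof of Theorem 3 applies with $\sigma=Jk\ge\beta$, and gives the stated rate.

Under complete observation, average $\int_{\Theta_n^i}\widetilde K_h\,\mathrm d\mathcal H^n$ over the sample, as in [2]. Here $\widetilde K$ is bounded, is supported in $W$, has integral one, and has vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. The bias is $O(h^\beta)$. By (26), each integral is at most $Ch^{-k}Y(0,h)$ in absolute value. In both classes $\mathbb E[Y(0,h)^2]\le Ch^k$, so the variance is at most $C/(Nh^k)$. Take $h=N^{-1/(2\beta+k)}$. $\square$

### Two lemmas for the lower bounds

**Lemma 7.** *Let $\delta>0$ and $0<\rho\le1$, with $N\delta^2\rho^k\le C$. Suppose that a class contains two models, indexed by $\epsilon=0,1$, whose mean densities at $0$ differ by at least $c\delta$. Put $F_\epsilon:=M_\epsilon$ if both are Boolean, and $F_\epsilon:=p_\epsilon$ otherwise. For $B_r(y)\subset W$, assume that:*

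*(i) $F_0(y,r)\le1/2$, and $F_0(y,r)-cr^k$ is nondecreasing in $r$;*

*(ii) $F_1(y,r)-F_0(y,r)=\delta\,\psi_*(y)\,r^kg_*(r/\rho)$, where $|\psi_*|\le C$, and $g_*$ is locally Lipschitz on $(0,\infty)$ with*

$$|g_*(t)|+t|g_*'(t)|\le C(1+t)^{-k}\quad\text{a.e.}\tag{20}$$

*Then $\mathcal R_N^{\rm dist}\ge c'\delta^2$ on this class, where $c'>0$ depends only on $k$ and on the constants above.*

*Proof.* Fix $y$ and put $\Delta:=F_1(y,\cdot)-F_0(y,\cdot)$. By (20), $|\Delta|\le C\delta\rho^k$ and

$$\int_0^{1-|y|}\frac{\Delta'(r)^2}{r^{k-1}}\,\mathrm dr\le C\delta^2\int_0^\infty\frac{r^{k-1}\,\mathrm dr}{(1+r/\rho)^{2k}}\le C\delta^2\rho^k.$$

If $F_\epsilon=p_\epsilon$, the observation at $y$ has distribution function $F_\epsilon(y,\cdot)$ on $[0,1-|y|]$, and one further atom for censoring. By (i), the $\chi^2$ divergence of the second law from the first is at most $C\delta^2\rho^k$. The Kullback–Leibler divergence is no larger.

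In the Boolean case, the distances from $y$ to the grains form a Poisson process on $[0,1-|y|]$ with intensity measure $\mathrm dF_\epsilon$. The Kullback–Leibler divergence of these processes is at most $\int(\mathrm dF_1/\mathrm dF_0-1)^2\,\mathrm dF_0\le C\delta^2\rho^k$. The observation is a function of the process, so it satisfies the same bound.

These bounds are uniform in $y$. By the chain rule, the divergence for any sequential design is at most $CN\delta^2\rho^k\le C$. The two-point bound [14, Theorem 2.2] completes the proof. $\square$

In the next lemma $d=k+2$, and we write $z=(z',z_d)$ with $z'\in\mathbb R^{k+1}$. Fix a function $\psi$ on $\mathbb R^{k+1}$ with $\psi(0)=1$, such that $\widehat\psi$ is real, even, smooth and compactly supported in $\{1<|\xi|<2\}$.

**Lemma 8.** *There are an integer $q$, a finite measure $Q$ on a mark space $\mathbf K$, and two-dimensional rectangles $Z(s)\subset B_2(0)$ with sides of length $1$ or $2$, with the following property. Let $g$ be a real Schwartz function on $\mathbb R$ with $\operatorname{supp}\widehat g\subset[-\frac12,\frac12]$. Then there is a real measurable function $a(z',s)$, continuous in $z'$, such that $|a(z',s)|\le C\|\widehat g\|_{C^q}\langle z'\rangle^{-k-2}$ and*

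$$\int_{\mathbf K}\int_{\mathbb R^d}a(z',s)\,\mathbf 1\{(z+Z(s))\cap B_r(y)\ne\emptyset\}\,\mathrm dz\,Q(\mathrm ds)=r^kg(r)\psi(y')\tag{21}$$

*for all $y\in\mathbb R^d$ and $r>0$.*

*Proof.* Write $I(A):=\mathbf 1\{A\cap B_r(y)\ne\emptyset\}$. Integrals over spheres are with respect to surface measure.

*Step 1: segments.* Let $D\in\{k+1,k+2\}$, and regard $\mathbb R^{k+1}$ as the span of the first $k+1$ coordinates of $\mathbb R^D$. Let $\gamma$ satisfy the assumptions on $g$ and be even. We construct $a_\gamma$ such that, for balls in $\mathbb R^D$,

$$\int_{\mathbf S^{D-1}}\int_{\mathbb R^D}a_\gamma(z',\theta)\big(I([z,z+\theta])-I(\{z\})\big)\,\mathrm dz\,\mathrm d\theta=r^{D-1}\gamma(r)\psi(y').\tag{22}$$

The difference of indicators equals $1$ at the points $z=y+ru-t\theta$ with $u\in\mathbf S^{D-1}$, $u\cdot\theta\le0$ and $0<t\le1$. It vanishes elsewhere. The Jacobian of this parametrization is $r^{D-1}|u\cdot\theta|$. Hence

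$$\int e^{\mathrm i\xi\cdot z}\big(I([z,z+\theta])-I(\{z\})\big)\,\mathrm dz=r^{D-1}e^{\mathrm i\xi\cdot y}\,\eta(\xi\cdot\theta)\int_{\mathbf S^{D-1}}e^{\mathrm ir\xi\cdot u}(u\cdot\theta)_-\,\mathrm du.\tag{23}$$

Here $x_-:=\max\{-x,0\}$, and $\eta(x):=\int_0^1e^{-\mathrm ixt}\,\mathrm dt$ does not vanish for $|x|\le2$.

For $\xi\in\mathbb R^{k+1}$ with $1<|\xi|<2$, put

$$A(\xi,u):=\frac{|\xi|\,\widehat\gamma(\xi\cdot u)}{2\pi(D-1)b_{D-1}}\Big(1-\frac{(\xi\cdot u)^2}{|\xi|^2}\Big)^{(3-D)/2},$$

with $A=0$ where $|\xi\cdot u|>1/2$. This function is smooth, and it is even in each variable. Slicing the sphere orthogonally to $\xi$ gives

$$\int_{\mathbf S^{D-1}}A(\xi,u)e^{\mathrm ir\xi\cdot u}\,\mathrm du=\frac1{2\pi}\int_{-1}^1|\xi|\,\widehat\gamma(|\xi|t)\,e^{\mathrm ir|\xi|t}\,\mathrm dt=\gamma(r).$$

The cosine transform $\alpha\mapsto\int\alpha(\theta)|u\cdot\theta|\,\mathrm d\theta$ is a linear homeomorphism of the space of smooth even functions on $\mathbf S^{D-1}$. Indeed, its multipliers on even spherical harmonics are nonzero and decay polynomially [8, Chapter 3]. So there is a unique even function $\alpha(\xi,\cdot)$ with

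$$\int\alpha(\xi,\theta)(u\cdot\theta)_-\,\mathrm d\theta=A(\xi,u).$$

The function $\alpha$ is real, smooth, and even in $\xi$. Its $\xi$-derivatives of order at most $k+2$ are bounded by $C\|\widehat\gamma\|_{C^q}$, for some $q=q(k)$. Define

$$a_\gamma(z',\theta):=(2\pi)^{-k-1}\int\widehat\psi(\xi)\,\frac{\alpha(\xi,\theta)}{\eta(\xi\cdot\theta)}\,e^{\mathrm i\xi\cdot z'}\,\mathrm d\xi.$$

This function is real, since $\eta(-x)=\overline{\eta(x)}$. Integration by parts gives $|a_\gamma|\le C\|\widehat\gamma\|_{C^q}\langle z'\rangle^{-k-2}$. Identity (22) follows from (23) and Fubini's theorem.

*Step 2: the two parities.* Write $g(r)=g_1(r)+rg_2(r)$ with $g_1,g_2$ even. Then $\widehat g_1$ is the even part of $\widehat g$, and $\widehat g_2$ is a constant multiple of the compactly supported primitive of its odd part. So Step 1 applies to both functions.

With $D=k+2$, it represents $r^{k+1}g_2(r)\psi(y')$ in $\mathbb R^d$. With $D=k+1$, it represents $r^kg_1(r)\psi(y')$ in $\mathbb R^{k+1}$. We lift the latter representation to $\mathbb R^d$ by the identity

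$$\mathbf 1\{A\cap B_r(y')\ne\emptyset\}=\int_{\mathbb R}\big(I(A\times[t,t+1])-I(A\times\{t\})\big)\,\mathrm dt,$$

valid for compact convex $A\subset\mathbb R^{k+1}$. It holds because $\{t:I(A\times\{t\})=1\}$ is a compact interval, which is nonempty exactly when the left side is $1$. Adding the two representations gives (21), with points, unit segments and unit squares as grains.

*Step 3: rectangles.* For a compact convex set $A$ and a unit vector $v$ orthogonal to its affine hull, convexity of the ball gives

$$I(A)=I(A+[-v,0])+I(A+[0,v])-I(A+[-v,v]).$$

Apply this once to each segment, with a measurable choice of $v$, and twice to each point. The resulting mark space is a finite union of spheres and does not depend on $g$. $\square$

### Proof of the lower bounds in Theorems 1 and 5

All grains used below are convex, so they have infinite reach. Replacing every grain $Z$ by $Z\times[-1,1]^l$ changes $(d,n)$ to $(d+l,n+l)$. Within the unit window, $Y$ and the mean density are unchanged as functions of the original coordinates. The new observations are functions of the old ones. It therefore suffices to prove each bound in the smallest relevant dimension $n$.

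A measure $\Lambda$ on grains, with total mass at most $1/2$, defines two models. One is the Boolean model with intensity measure $\Lambda$. In the other, a single grain is drawn from the sub-probability $\Lambda$, and the set is empty with the remaining probability. Both have the same function $M$ and the same mean density, and $p=M$ in the second model. Below, $c_0>0$ is a sufficiently small constant.

**(a) The bound $N^{-2\beta/(2\beta+k)}$ for complete observation.**

Let $n=0$ and $d=k$. Let $\varphi\ge0$ be smooth and supported in $W$, with $\varphi(0)=1$. Take the two intensities $c_0(1+\epsilon h^\beta\varphi(z/h))$ on $W$, for $\epsilon=0,1$. The associated models belong to $\mathcal B$ and to $\mathcal G_\infty$. In each case the Kullback–Leibler divergence for one realization is at most $Ch^{2\beta+k}$. The mean densities at $0$ differ by $c_0h^\beta$. Apply the two-point bound with $h=N^{-1/(2\beta+k)}$.

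This also gives the first term of (4), and the lower bound in Theorem 5, when $n\le1$.

**(b) The bound $N^{-2\sigma/(2\sigma+k)}$ for $\sigma<\infty$.**

Again let $n=0$ and $d=k$. Put $\rho:=N^{-1/(2\sigma+k)}$. For $z\in B_2(0)$ and $0\le j\le k$, let $C_j(z):=\{z,z+j\rho e_1\}$. Each point is a grain, so $C_0(z)$ has one grain and the other configurations have two. In model $\epsilon$, choose $C_j(z)$ with probability

$$c_0\Big(\mathbf 1\{j=0\}+\rho^\sigma\binom kj\big(1+\epsilon(-1)^{j+1}\big)\Big)\,\mathrm dz,$$

and choose the empty set otherwise.

Since $k\rho\le1$, both mean densities are constant on $W$ and at most $Cc_0$. Their difference is

$$c_0\rho^\sigma\Big(-1+2\sum_{j=1}^k(-1)^{j+1}\binom kj\Big)=c_0\rho^\sigma.$$

Two grains can hit a ball of radius $r$ only if $\rho\le2r$. In that case $\mathbb E[Y(Y-1)]\le Cc_0\rho^\sigma r^k\le Cc_0r^{k+\sigma}$. So both models belong to $\mathcal G_\sigma$. The term $\mathbf 1\{j=0\}$ ensures condition (i) of Lemma 7.

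Let

$$V(t):=\mathcal H^k\big(B_1(0)\cup B_1(te_1)\big)=b_k+b_{k-1}\int_0^{\min\{t,2\}}(1-u^2/4)^{(k-1)/2}\,\mathrm du.$$

Then

$$p_1(y,r)-p_0(y,r)=c_0\rho^\sigma r^k\,\Gamma(\rho/r),\qquad\Gamma(t):=\sum_{j=0}^k(-1)^{j+1}\binom kjV(jt).$$

The function $\Gamma$ is Lipschitz, constant for $t\ge2$, and smooth on $[0,1/k]$. Since it is a $k$-th difference, its derivatives of order less than $k$ vanish at $0$. Thus $|\Gamma(t)|+t|\Gamma'(t)|\le C\min\{1,t^k\}$, and $g_*(t):=\Gamma(1/t)$ satisfies (20). Lemma 7 with $\delta=\rho^\sigma$ gives the bound.

**(c) The bound $((\log N)^k/N)^{2\beta/(2\beta+k)}$ for $n\ge2$.**

Let $n=2$ and $d=k+2$. In this part put

$$h:=\Big(\frac{(\log N)^k}N\Big)^{\frac1{2\beta+k}},\qquad H:=h^{\frac2{\beta+2}}\ge h,\qquad m:=\frac{\beta^2}{2(\beta+2)}\log\frac1h,\qquad\rho:=\frac hm.$$

Then $Nh^{2\beta}\rho^k\le C$.

*The radial profile.* Fix a function $F$ with $F(0)=1$, such that $\widehat F$ is real, even, smooth and supported in $[-\frac12,\frac12]$. Then $F$ is entire and even, and $|F(\zeta)|\le C_q(1+|\zeta|)^{-q}e^{|\operatorname{Im}\zeta|/2}$ for every $q$. Define

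$$g(r):=F\big(\sqrt{r^2+2mr}\,\big).$$

This function is entire, is real on $\mathbb R$, and satisfies $g(0)=1$.

For complex $r$, let $\zeta^2=(r+m)^2-m^2$. Since $(\zeta-r-m)(\zeta+r+m)=-m^2$, we can choose the sign of $\zeta$ so that $|\zeta-r-m|\le m$. Then $|\operatorname{Im}\zeta|\le|\operatorname{Im}r|+m$ and $1+|r|\le(1+2m)(1+|\zeta|)$. Therefore

$$|g(r)|\le C_q\,e^m(1+|r|)^{-q}e^{|\operatorname{Im}r|/2}\qquad\text{for every }q.$$

By the Paley–Wiener theorem, $\widehat g$ is smooth and supported in $[-\frac12,\frac12]$. The same bound gives $\|\widehat g\|_{C^q}\le C_qe^m$.

For real $r>0$, put $\zeta(r):=\sqrt{r^2+2mr}$. Then $r\zeta'(r)\le\zeta(r)$, and so

$$|g(r)|+r|g'(r)|\le|F(\zeta)|+\zeta|F'(\zeta)|\le C(1+\zeta^2)^{-k}\le C(1+mr)^{-k}.$$

Thus $g_*(t):=g(t/m)$ satisfies (20), and $g(r/h)=g_*(r/\rho)$.

*The two models.* Let $a$ be given by Lemma 8 for this $g$. Put

$$\omega(z'):=H^{-2}\langle z'/H\rangle^{-k-2},\qquad f_\epsilon(z,s):=\omega(z')+\epsilon\,h^{\beta-2}a(z'/h,s).$$

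Since $H\ge h$,

$$\frac{h^{\beta-2}|a(z'/h,s)|}{\omega(z')}\le Ce^mh^{\beta-2}H^2=Ch^{\frac{\beta^2}{2(\beta+2)}}\le1$$

for large $N$. Hence $0\le f_\epsilon\le2\omega$. Let $\Lambda_\epsilon$ be $c_0$ times the sum of two measures:

- the image of Lebesgue measure on the ball of radius $2$ in $\mathbb R^k$ under $x\mapsto\{x\}\times[-1,1]^2$;
- the image of $f_\epsilon(z,s)\,\mathrm dz\,Q(\mathrm ds)$ on $B_2(0)\times\mathbf K$ under $(z,s)\mapsto z+hZ(s)$.

We have $\int_{\mathbb R^{k+1}}\omega=CH^{k-1}\le C$, so the total mass of $\Lambda_\epsilon$ is at most $1/2$. Within $W$, the first part contributes $c_0b_kr^k$ to $M_\epsilon$ and $c_0$ to the mean density. This gives condition (i) of Lemma 7.

The restriction of $z$ to $B_2(0)$ has no effect on balls in $W$. Rescaling (21) by $h$ and using $d=k+2$, we obtain

$$M_1(y,r)-M_0(y,r)=c_0h^\beta\,\psi(y'/h)\,r^kg(r/h).$$

This is condition (ii) of Lemma 7, with $\delta=h^\beta$.

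*Assumption (B).* If $r\le H$, the second part of $\Lambda_\epsilon$ contributes at most

$$Cc_0H^{-2}r^k(r+h)^2\le Cc_0r^k$$

to $M_\epsilon(y,r)$. If $r>H$, a small rectangle hitting $B_r(y)$ has $|z_d-y_d|\le3r$. Its contribution is then at most $Cc_0rH^{k-1}\le Cc_0r^k$.

*Assumption (H).* By Campbell's formula, the mean densities on $W$ are

$$\lambda_\epsilon(y)=c_0+c_0\int_{\mathbf K}\int_{hZ(s)}f_\epsilon(y-w,s)\,\mathcal H^2(\mathrm dw)\,Q(\mathrm ds).$$

We have $\mathcal H^2(hZ(s))\le4h^2$ and $\|\omega\|_{C^\beta}\le CH^{-2-\beta}=Ch^{-2}$. Hence $\|\lambda_0\|_{C^\beta}\le Cc_0$.

The functions $f_\epsilon$ are bounded and continuous in $z$. By (25) and bounded convergence, $M_\epsilon(y,r)/(b_kr^k)\to\lambda_\epsilon(y)$ as $r\downarrow0$, for $y$ in the interior of $W$. The formula for $M_1-M_0$ therefore gives

$$\lambda_1(y)-\lambda_0(y)=c_0b_k^{-1}h^\beta\psi(y'/h).$$

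This function has $C^\beta$ norm at most $Cc_0$, and its value at $0$ is $c_0h^\beta/b_k$.

For small $c_0$, the two one-grain models thus belong to $\mathcal G_\infty$, and the two Boolean models belong to $\mathcal B$. Lemma 7 gives $\mathcal R_N^{\rm dist}\ge ch^{2\beta}$ on both classes.

Since $\mathcal G_\infty\subset\mathcal G_\sigma$, parts (a), (b) and (c) complete the proofs of Theorems 1 and 5. $\square$

## Appendix: positive reach and support measures

A closed set $Z$ has reach at least $R$ if every point at distance less than $R$ from $Z$ has a unique nearest point in $Z$. Let $Z$ be compact, with reach at least $R$ and Hausdorff dimension at most $n<d$. Let $N(Z)\subset Z\times\mathbf S^{d-1}$ be its unit normal bundle.

There are finite signed measures $\mu_0(Z;\cdot),\dots,\mu_n(Z;\cdot)$ on $N(Z)$, the support measures, such that for $0<r<R$ and Borel $A\subset N(Z)$,

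$$\mathcal H^d\{z+tu:(z,u)\in A,\ 0<t\le r\}=\sum_{i=0}^nb_{d-i}\,r^{d-i}\mu_i(Z;A).\tag{24}$$

For bounded measurable $\phi$ one has

$$\int_{Z_{\oplus r}}\phi=\sum_{i=0}^n(d-i)b_{d-i}\int_0^r\!\!\int_{N(Z)}t^{d-1-i}\phi(z+tu)\,\mu_i(Z;\mathrm d(z,u))\,\mathrm dt.\tag{25}$$

The support measures of order larger than $n$ vanish, and $\mu_n(Z;\cdot\times\mathbf S^{d-1})=\mathcal H^n(Z\cap\cdot)$. For these facts see [7], [9, Theorem 2.1] and the summary in [4].

For $0<h\le R$ and any $y$, the total variations satisfy

$$|\mu_i|(Z;B_h(y)\times\mathbf S^{d-1})\le Ch^i,\tag{26}$$

with $C$ depending only on $d$. Indeed, if $A\subset B_h(y)\times\mathbf S^{d-1}$, the polynomial in (24) takes values in $[0,b_d(2h)^d]$ for $0<r<h$. All norms on polynomials of degree at most $d$ are equivalent, so $|\mu_i(Z;A)|\le Ch^i$. The Hahn decomposition then gives (26).

Finally, a compact set with positive reach and dimension at most $1$ has finitely many components. Each of them is a point, a simple $C^{1,1}$ arc, or a simple closed $C^{1,1}$ curve [13, Remark 3.2 and Section 8].
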